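\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ar}{\mathsf{A}}
\newcommand{\NE}{\mathrm{NE}(\Ar)}
\newcommand{\GNE}{\mathrm{GNE}(\Ar)}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
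\setlist[enumerate]{itemsep=2pt,label={\rm(\roman*)}}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily A Complexity Trichotomy for Modular Convex Nash
Equilibrium Problems with Fixed Rational Coupling and Polyhedral
Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract.}
We study convex games in which a fixed coupling, given by rational
functions, acts in each of arbitrarily many markets, while
polyhedral constraints and convex piecewise linear-quadratic
modules form the input. For every such coupling, we prove that
finding an approximate Nash equilibrium, with the accuracy written
in binary, is solvable in polynomial time, CLS-complete, or
PPAD-complete. Explicit monotonicity and symmetry conditions
determine the case, both with and without shared constraints.

\section{Introduction}
\label{sec:1}

Let $I$ be a finite set of players. Player $i\in I$ selects a
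vector $x_i$ and incurs a loss which depends on the profile
$x=(x_i)_{i\in I}$ and is convex in $x_i$. The profile obtained
from $x$ when this player switches to $y_i$ is written
$(y_i;x_{\sm i})$. B\`ui and Combettes \cite{Bui22} proposed to
assemble the losses from elementary parts, in the form
\begin{equation}
\label{e:bc}
x\mapsto\varphi_i(x_i)+f_i(x)+\sum_{k\in K}g_k(L_kx).
\end{equation}
Here the convex \emph{modules} $\varphi_i$ and $g_k$ may be
nonsmooth, the operators $L_k$ are linear, and the \emph{coupling}
$(f_i)_{i\in I}$ is smooth. Their algorithm converges whatever the
modules are, provided that a Kuhn--Tucker point exists and that
$(\nabla_{\!i}f_i)_{i\in I}$ is monotone and Lipschitzian. This
raises the converse question: for which couplings can equilibria be
computed efficiently, whatever the modules are?

Several sufficient conditions are known. Monotonicity can be
relaxed by weighting the players \cite{Rose65}; see \cite{Pari19}
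for related conditions. Potential games \cite{Mond96} admit descent
methods, and so do certain games between a team and its
adversaries, which are complete for the local search class CLS
\cite{Anag23,Holl25}. On the other hand, bimatrix games
\cite{Chen09}, general convex games \cite{Papa23}, splittable
congestion games with player-specific costs \cite{Klim20}, and
nonconvex minimax problems \cite{Bern26a,Bern26b,Dask21} are
complete for PPAD, the class of Brouwer's fixed point problem. Each
of these results concerns a particular family of games. They leave
open the existence of other tractable couplings and of couplings of
intermediate difficulty.

To settle the question we must let the dimension grow while the
coupling stays the same. We therefore let one coupling act in each
of $d$ \emph{markets}, which may stand for resources, periods,
scenarios, or coordinates. The modules and the constraints tie the
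markets together. We also allow the players to weigh the terms
$g_k$ differently.

\begin{problem}
\label{prob:1}
An \emph{architecture} $\Ar$ consists of disjoint finite sets
$I\neq\varnothing$ and $K$ and of the following data, in which all
numbers are rational:
\begin{enumerate}[label={\rm[\alph*]}]
\item
For every $i\in I$, a product $U_i\subset\RR^{n_i}$ of
nondegenerate compact intervals. We set $U=\prod_{i\in I}U_i$.
\item
For every $i\in I$, a quotient $F_i\colon U\to\RR$ of two
polynomials, the denominator having no zero in $U$, such that
$F_i(\cdot\,;u_{\sm i})$ is convex for every $u\in U$.
\item
For every $k\in K$, a linear operator
$L_k\colon u\mapsto\sum_{i\in I}L_{k,i}u_i$ with values in
$\RR^{n_k}$, and nonnegative weights $(\omega_{i,k})_{i\in I}$. We
set $U_k=[-1,1]^{n_k}$.
\end{enumerate}
The architecture is fixed. An \emph{instance} consists of an
integer $d\geq1$, nonempty polytopes $C\subset U^d$ and
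$V_k\subset U_k^d$ $(k\in K)$, convex polynomials $q_j$ of degree
at most two on $(\RR^{n_j})^d$ $(j\in I\cup K)$, and
$\eps\in\left]0,1\right]$, all rational and written in binary. For
$x=(x(t))_{1\leq t\leq d}\in U^d$, set
$L_kx=(L_kx(t))_{1\leq t\leq d}$ and
\begin{equation}
\ell_i(x)=q_i(x_i)+\sum_{t=1}^dF_i\big(x(t)\big)
+\sum_{k\in K}\omega_{i,k}\,g_k(L_kx),
\end{equation}
where $g_k\colon y\mapsto\max_{v\in V_k}(\scal{y}{v}-q_k(v))$. The
task is to find an \emph{$\eps$-equilibrium}, that is, a rational
point $x\in C$ such that, for every $i\in I$,
\begin{equation}
\label{e:nash}
(y_i;x_{\sm i})\in C\quad\Rightarrow\quad
\ell_i(x)\leq\ell_i(y_i;x_{\sm i})+\eps.
\end{equation}
This problem is denoted by $\GNE$. Its restriction to instances
without shared constraints, those in which $C=\prod_{i\in I}C_i$
with $C_i\subset U_i^d$, is denoted by $\NE$.
\end{problem}

Our main result, Theorem~\ref{t:1}, determines the complexity of
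$\NE$ and $\GNE$ for every architecture. Each of these problems is
solvable in polynomial time, CLS-complete, or PPAD-complete. The
first case occurs when every strongly connected group of players is
monotone after weighting. The second occurs when some groups are
not, but each of those has a weighted potential. In $\NE$, such a
group may also contain adversaries in whose joint strategy the
potential is concave. All other architectures are PPAD-complete.
This is an analogue for equilibrium problems of Schaefer's
classification of satisfiability problems \cite{Scha78}, and we are
not aware of an earlier classification of this kind.

Section~\ref{sec:2} defines the classes of architectures, and
Section~\ref{sec:3} locates standard models among them. For
instance, splittable congestion games with the common latency
$\sigma\mapsto\sigma^4$ and polyhedral strategy sets are solvable
in polynomial time for five players and PPAD-complete for six.
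Section~\ref{sec:4} derives the upper bounds by adapting known
methods. The main new argument is in Section~\ref{sec:5}, where we
show that \emph{any} failure of the above conditions lets the
players' constraints encode a known complete problem.

\section{Notation and background}
\label{sec:2}

Polytopes are bounded and are given by rational linear
inequalities. The projector $\proj_X$ onto a nonempty polytope $X$
is computable in polynomial time \cite{Kozl80}. Constants and
polynomial bounds may depend on the architecture and on other fixed
data, but not on the instance.

Let $X\subset\RR^N$ be a nonempty polytope of diameter at most $D$,
let $B\colon X\to\RR^N$ be $\kappa$-Lipschitzian, and let $z\in X$.
The \emph{gap} of $B$ at $z$ is
\begin{equation}
\label{e:gap}
\gap(B,X;z)=\max_{y\in X}\scal{z-y}{Bz}.
\end{equation}
When the coordinates are distributed among players,
$\gap_j(B,X;z)$ is the same maximum over the points
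$y=(y_j;z_{\sm j})\in X$. Player $j$ is \emph{unlinked} in $X$ if
$X$ is the product of a polytope in the variables of $j$ and a
polytope in the other variables. If $B=\nabla\phi$ with $\phi$
convex, and if $\rho=\phi(z)-\min\phi(X)$, then
\begin{equation}
\label{e:regret}
\rho\leq\gap(B,X;z)\leq2\rho+D\sqrt{2\kappa\rho}.
\end{equation}
The second inequality holds because
$\rho\geq\theta\gap(B,X;z)-\theta^2\kappa D^2/2$ for every
$\theta\in[0,1]$. For a general $B$, the point $z^+=\proj_X(z-Bz)$
and the normal cone $N_Xz^+$ satisfy
\begin{equation}
\label{e:step}
\|z-z^+\|^2\leq\gap(B,X;z)\quad\text{and}\quad
\operatorname{dist}(-Bz^+,N_Xz^+)\leq(1+\kappa)\|z-z^+\|.
\end{equation}

We refer to \cite{Fear23} for the classes PPAD, PLS, and CLS, and
for the identity $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The
class of search problems solvable in polynomial time is FP.
Reductions run in polynomial time. As usual for approximation
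problems, membership in a class means reducibility to a problem in
that class. Our lower bounds start from two known results.

\begin{theorem}
\label{t:known}
Let the input be a rational polynomial $f$ of degree at most two
and a rational number $\eps>0$.
\begin{enumerate}
\item
\label{t:knowni}
{\rm\cite{Fear24}} Finding $x\in[0,1]^N$ at which the gap of
$\nabla f$ is at most $\eps$ is CLS-hard.
\item
\label{t:knownii}
{\rm\cite{Bern26b}} Finding $(x,y)\in[0,1]^N\times[0,1]^N$ at which
the gap of $(\nabla_{\!x}f,-\nabla_{\!y}f)$ is at most $\eps$ is
PPAD-hard, even when $1/\eps$ and the absolute values of the
coefficients of $f$ are bounded by a polynomial in $N$.
\end{enumerate}
\end{theorem}

These results are usually stated with coordinatewise stationarity
conditions. By \eqref{e:step}, one projected step turns a point
with a small gap into a point satisfying those conditions, with a
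polynomial loss of accuracy.

Following the primal-dual embedding of \cite[Section~4]{Bui22}, we
regard each $k\in K$ as an additional player. Set $J=I\cup K$ and
$W=\prod_{j\in J}U_j$. For $w=(u,v)\in W$, $i\in I$, and $k\in K$,
set
\begin{equation}
\widehat F_i(w)=F_i(u)+\sum_{l\in K}\omega_{i,l}\scal{L_lu}{v_l}
\quad\text{and}\quad
\widehat F_k(w)=-\scal{L_ku}{v_k}.
\end{equation}
For $i$ and $j$ in $J$, set $Q_i=\nabla_{\!i}\widehat F_i$ and let
$A_{i,j}(w)$ be the Jacobian of $Q_i$ with respect to $w_j$. The
blocks $A_{j,j}(w)$ are symmetric and positive semidefinite. For
$i\in I$ and $k,l\in K$, we have
\begin{equation}
\label{e:dual}
A_{i,k}=\omega_{i,k}L_{k,i}^{\top},\quad A_{k,i}=-L_{k,i},
\quad\text{and}\quad A_{k,l}=0.
\end{equation}
Draw an arc $j\to i$ when $i\neq j$ and $A_{i,j}$ is not
identically zero. A \emph{component} is a strongly connected
component of this directed graph on $J$.

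\begin{definition}
\label{d:1}
A component $S$ is \emph{monotone} if there are strictly positive
numbers $(r_i)_{i\in S}$ such that
\begin{equation}
\label{e:mon}
(\forall w\in W)(\forall h)\quad
\sum_{i,j\in S}r_i\scal{h_i}{A_{i,j}(w)h_j}\geq0.
\end{equation}
A \emph{symmetrizer} of $S$ is a family $(s_i)_{i\in S}$ of nonzero
real numbers such that
\begin{equation}
\label{e:sym}
(\forall w\in W)(\forall i,j\in S)\quad
s_iA_{i,j}(w)=s_jA_{j,i}(w)^{\top}.
\end{equation}
It splits $S$ into $S_+=\{i\in S\mid s_i>0\}$ and $S_-=S\sm S_+$.
The component is \emph{potential} if it has a symmetrizer with
$S_-\subset K$. It is \emph{adversarial} if it has a symmetrizer
with
\begin{equation}
\label{e:adv}
(\forall w\in W)(\forall h)\quad
\sum_{i,j\in S_-}|s_i|\scal{h_i}{A_{i,j}(w)h_j}\geq0.
\end{equation}
The \emph{type} of $\Ar$ is the first of the following that
applies:
\begin{enumerate}[label={\rm\Roman*.}]
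\item Every component is monotone.
\item Every component is monotone or potential.
\item Every component is monotone or adversarial.
\item Some component is neither monotone nor adversarial.
\end{enumerate}
\end{definition}

Condition \eqref{e:mon} is the nonstrict form of Rosen's condition
\cite{Rose65}. A component with one element is monotone and, by
\eqref{e:dual}, a potential component is adversarial.

\section{Instantiations of Problem~\ref{prob:1}}
\label{sec:3}

In each example we determine the type. The assertions on complexity
then follow from Theorem~\ref{t:1}. They apply to both $\NE$ and
$\GNE$ unless the two are distinguished.

\begin{example}[shared modules]
\label{ex:1}
Suppose that $\omega_{i,k}\equiv1$, as in \eqref{e:bc}, and that
the graph on $J$ which joins $i$ to $k$ when $L_{k,i}\neq0$ is
connected. Then $J$ is a single component. Set
$G=(\nabla_{\!i}F_i)_{i\in I}$. By \eqref{e:dual}, the sum in
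\eqref{e:mon} is affine in $(h_k)_{k\in K}$. Hence \eqref{e:mon}
forces $r_i=r_k$ along every edge, and $J$ is monotone exactly when
$G$ is monotone on $U$. Likewise, \eqref{e:sym} forces $s_i=-s_k$
along every edge, and a symmetrizer exists exactly when $G$ is a
gradient. The problem is thus in FP if $G$ is monotone,
CLS-complete if $G$ is the gradient of a nonconvex function, and
PPAD-complete otherwise. In this setting, the monotonicity
assumption of \cite{Bui22} is therefore necessary for
polynomial-time solvability, unless $\mathrm{CLS}=\mathrm{FP}$.
\end{example}

\begin{example}[unequally shared modules]
Suppose that the graph of Example~\ref{ex:1} is connected, that
every $F_i$ is zero, and that every $\omega_{i,k}$ is strictly
positive. Then \eqref{e:mon} says that $r_i\omega_{i,k}=r_k$ along
every edge, and any symmetrizer supplies such weights, namely
$r_j=|s_j|$. The problem is in FP if these weights exist, and
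PPAD-complete if they do not. Thus, with
$L_1x=L_2x=x_1+x_2$, two players who both bear $g_1+g_2$ give a
problem in FP. It becomes PPAD-complete if the second player bears
$g_1+2g_2$.
\end{example}

\begin{example}[networks of projections]
Let $K=\varnothing$, let $I$ have $p\geq2$ elements, and let
$\Theta=(\theta_{i,j})$ be an irreducible nonnegative rational
matrix with zero diagonal and spectral radius $\rho$. Set
$U_i=[-1,1]$ and $F_i(u)=(u_i-\sum_j\theta_{i,j}u_j)^2/2$. When
$C=\prod_iC_i$ and every $q_i$ is zero, the exact equilibria are
the solutions to
\begin{equation}
(\forall i\in I)\quad
x_i=\proj_{C_i}\Big(\sum_{j\in I}\theta_{i,j}x_j\Big),
\end{equation}
as in \cite[Example~3.2]{Bui22}. Here $(A_{i,j})=\Id-\Theta$. Let
$a$ and $b$ be right and left Perron vectors of $\Theta$. With
$r_i=b_i/a_i$, we get
\begin{equation}
\sum_{i,j}r_i\theta_{i,j}h_ih_j
\leq\frac12\sum_{i,j}b_i\theta_{i,j}a_j
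\bigg(\frac{h_i^2}{a_i^2}+\frac{h_j^2}{a_j^2}\bigg)
=\rho\sum_ir_ih_i^2.
\end{equation}
Hence the problem is in FP if $\rho\leq1$. If $\rho>1$, then $h=a$
violates \eqref{e:mon} for every choice of weights. Since the
entries of a symmetrizer must have a common sign, the problem is
then CLS-complete if $s_i\theta_{i,j}\equiv s_j\theta_{j,i}$ for
some strictly positive $s$, and PPAD-complete otherwise. In
particular, the cyclic game $x_i=\proj_{C_i}(\theta x_{i+1})$ is in
FP for $0<\theta\leq1$. For each rational $\theta>1$, it is
CLS-complete if $p=2$ and PPAD-complete if $p\geq3$.
\end{example}

\begin{example}[splittable congestion]
Let $K=\varnothing$, let $I$ have $p\geq2$ elements, and let
$m\geq1$ be an integer. Set $U_i=[0,1]$ and $F_i(u)=u_i\sigma^m$,
where $\sigma=\sum_ju_j$. Thus every resource has the latency
$\sigma^m$. For $\sigma>0$,
\begin{equation}
A_{i,j}(u)=m\sigma^{m-1}\big(\delta_{i,j}+1+(m-1)u_i/\sigma\big).
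\end{equation}
There is no symmetrizer if $m\geq2$. Averaging over the
permutations of $I$ shows that \eqref{e:mon} need only be tested
with equal weights. Since the term in parentheses is affine in
$u/\sigma$, it suffices to take $u=(1,0,\ldots,0)$. Given $h_1$ and
$\eta=\sum_jh_j$, the least value of the quadratic form, divided by
$m$, is
\begin{equation}
\frac{p}{p-1}\big(h_1^2+\eta^2\big)
+\Big(m-1-\frac{2}{p-1}\Big)h_1\eta.
\end{equation}
Consequently, the problem is in FP if $m\leq(3p+1)/(p-1)$.
Otherwise it is PPAD-complete, even with no private costs $q_i$.
For $m=4$, the change occurs between five and six players. Rosen's
condition was applied to such latencies in \cite{Altm02} to prove
uniqueness for small exponents.
\end{example}

\begin{example}[two teams]
Let $K=\varnothing$ and split $I$ into nonempty sets $I_1$ and
$I_2$. Suppose that $F_i=\mathcal L$ on $I_1$, that
$F_i=-\mathcal L$ on $I_2$, and that $I$ is a single component. The
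symmetrizers are the nonzero multiples of the family equal to $1$
on $I_1$ and to $-1$ on $I_2$. Consider two properties:
$\mathcal L$ is jointly convex in $(u_i)_{i\in I_1}$, and
$\mathcal L$ is jointly concave in $(u_i)_{i\in I_2}$. If one of
them fails, then some matrix $(\scal{h_i}{A_{i,j}(u)h_j})$ indexed
by that team has a negative principal minor. This rules out
\eqref{e:mon}, since a matrix with a nonnegative quadratic form has
nonnegative principal minors. The type is therefore I, III, or IV
according as both, exactly one, or neither of the properties holds.
In the second case, $\NE$ is CLS-complete whereas $\GNE$ is
PPAD-complete.
\end{example}

\section{Algorithm}
\label{sec:4}

The \emph{extended game} of an instance has the players $J$, the
feasible set $\widehat C=C\times\prod_{k\in K}V_k$, and the losses
\begin{equation}
\widehat\ell_j(z)=q_j(z_j)+\sum_{t=1}^d\widehat F_j\big(z(t)\big).
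\end{equation}
Its $\eps$-equilibria are defined as in \eqref{e:nash}. We set
$\widehat B=(\widehat B_j)_{j\in J}
=(\nabla_{\!j}\widehat\ell_j)_{j\in J}$. The first assertion below
is an approximate version of \cite[Proposition~4.1]{Bui22}. The
second is the converse needed for the lower bounds.

\begin{proposition}
\label{p:emb}
Consider an instance of Problem~\ref{prob:1}.
\begin{enumerate}
\item
\label{p:embi}
Set $\eps_0=\eps/(1+\sum_{i,k}\omega_{i,k})$. If a rational point
$z=(x,v)\in\widehat C$ satisfies
$\gap_j(\widehat B,\widehat C;z)\leq\eps_0$ for every $j\in J$,
then $x$ is an $\eps$-equilibrium.
\item
\label{p:embii}
Suppose that $q_j=0$ for every $j\in J$. Then finding an
$\eps$-equilibrium of the extended game reduces to an instance of
Problem~\ref{prob:1} with the same polytopes, with $q_i=0$ for
every $i\in I$, with differentiable functions $g_k$, and with
accuracy $1/\poly(d/\eps)$.
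\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:embi}: By \eqref{e:regret}, no player can gain more than
$\eps_0$ in the extended game. For $k\in K$, this means that
$g_k(L_kx)\leq\scal{L_kx}{v_k}-q_k(v_k)+\eps_0$. On the other hand,
$g_k(L_kx')\geq\scal{L_kx'}{v_k}-q_k(v_k)$ for every $x'$. Thus, if
$x'=(y_i;x_{\sm i})\in C$,
\begin{equation}
\ell_i(x)-\ell_i(x')\leq\widehat\ell_i(x,v)-\widehat\ell_i(x',v)
+\eps_0\sum_{k\in K}\omega_{i,k}\leq\eps.
\end{equation}

\ref{p:embii}: Set $\delta=\eps/(d\sum_{j\in J}n_j)$ and replace
each $q_k$, $k\in K$, by $\delta\|\cdot\|^2/2$. Then
$\nabla g_k=\proj_{V_k}(\cdot/\delta)$. Let $x$ be an
$\eps'$-equilibrium of the new instance and set
$v_k=\nabla g_k(L_kx)$. At $(x,v)$, player $k$ of the original
extended game can gain at most $\delta n_kd/2\leq\eps$. For
$i\in I$, we have $\nabla_{\!i}\ell_i(x)=\widehat B_i(x,v)$, and
$\nabla_{\!i}\ell_i$ is $O(1/\delta)$-Lipschitzian. Applying
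\eqref{e:regret} first to $\ell_i$ and then to $\widehat\ell_i$, we
see that player $i$ can gain at most
$2\eps'+O(\sqrt{d\eps'/\delta})$. It suffices to take for $\eps'$ a
small multiple of $\eps^3/d^2$.
\end{proof}

The next result is known. We recall its proof, which uses the
accuracy certificates of \cite{Nemi10}, because we need it with
inexact values of the operator.

\begin{proposition}
\label{p:ell}
Let $X\subset\RR^N$ be a nonempty polytope, let
$B\colon X\to\RR^N$ be monotone, let $\kappa\geq2$ bound $\|Bz\|$
on $X$ and the Lipschitz constant of $B$, and let
$\delta\in\left]0,1\right]$. A rational point $z\in X$ with
$\gap(B,X;z)\leq\delta$ can be found in time polynomial in the size
of $X$, $\log\kappa$, and $\log(1/\delta)$, given access to
polynomially many bits of the values of $B$ at rational points.
\end{proposition}
\begin{proof}
After parametrizing its affine hull, we may assume that $X$ has
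nonempty interior. Let $D$ bound its diameter, let
$\eta\in\left]0,1\right]$, and set $\lambda=\eta/(\kappa+\eta)$.
Run the central-cut ellipsoid method
\cite[Theorem~3.2.1]{Grot88} as follows. At a center outside $X$,
cut with a violated inequality. At a center $z_m\in X$, cut with a
rational vector $b_m\neq0$ such that $\|b_m-Bz_m\|\leq\eta$. In
time polynomial in the size of $X$ and $\log(1/\lambda)$, the
volume of
\begin{equation}
X'=\{y\in X\mid(\forall m)\;\scal{y-z_m}{b_m}\leq0\}
\end{equation}
falls below $\lambda^N$ times that of $X$. No $y\in X$ can then
satisfy $\scal{z_m-y}{b_m}\geq\eta D$ for all $m$, since this would
give $y+\lambda(X-y)\subset X'$. By linear programming duality, we
can therefore compute convex weights $(\alpha_m)$ such that
$\sum_m\alpha_m\scal{z_m-y}{b_m}\leq\eta D$ for every $y\in X$. Set
$z=\sum_m\alpha_mz_m$. Monotonicity gives
$\scal{z-y}{By}\leq2\eta D$ for every $y\in X$. Taking
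$y=z+\sqrt\eta\,(y'-z)$ with $y'\in X$, we obtain
$\gap(B,X;z)\leq\sqrt\eta\,(2D+\kappa D^2)$. It remains to choose
$\eta$ so that this bound is at most $\delta$.
\end{proof}

For the components which are not monotone, we use the proximal
point approach to nonconvex-concave minimax problems; see, e.g.,
\cite{Thek19}.

\begin{proposition}
\label{p:up}
Let $\Ar$ be an architecture.
\begin{enumerate}
\item
\label{p:upi}
$\GNE$ is in PPAD.
\item
\label{p:upii}
If $\Ar$ has type {\rm I}, then $\GNE$ is in FP.
\item
\label{p:upiii}
If $\Ar$ has type {\rm II}, then $\GNE$ is in CLS and is solvable
in time polynomial in the size of the instance and $1/\eps$. The
same holds for $\NE$ if $\Ar$ has type {\rm III}.
\end{enumerate}
\end{proposition}
\begin{proof}
The operator $\widehat B$ can be evaluated exactly at rational
points. Its norm and its Lipschitz constant on $W^d$ have
computable bounds with polynomially many bits. Let $D=O(\sqrt d)$
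be an integer bounding the diameter of $W^d$. In each case we
produce a point as in Proposition~\ref{p:emb}\ref{p:embi}.

\ref{p:upi}: The map $z\mapsto\proj_{\widehat C}(z-\widehat Bz)$ of
$\widehat C$ into itself is computable in polynomial time and has a
Lipschitz constant with polynomially many bits. Finding a point
that such a map moves by at most a prescribed amount is in PPAD
\cite[Proposition~2.2]{Etes10}. We conclude with the second
inequality in \eqref{e:step}.

\ref{p:upii} and \ref{p:upiii}: Order the components so that arcs
between distinct components point forward, and treat them in turn.
When $S$ is reached, the variables of the earlier components have
been frozen. Let $X$ be the corresponding section of $\widehat C$.
Given numbers $r_j\geq1$ for $j\in S$, let $B$ be the operator on
$X$ whose $j$th entry is $r_j\widehat B_j$ if $j\in S$, and $0$
otherwise. We shall find $z\in X$ such that
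\begin{equation}
\label{e:goal}
\gap(B,X;z)\leq\eps_0,
\end{equation}
and then freeze $(z_j)_{j\in S}$. The operator $B$ does not depend
on the variables of later components. Moreover, a feasible
deviation of a player $j\in S$ from the final profile lies in $X$.
Hence the final profile satisfies $\gap_j\leq\eps_0$ for every
$j\in J$.

Suppose first that $S$ is monotone. The weights satisfying
\eqref{e:mon} form a nonempty semialgebraic set defined over the
rationals, which therefore contains a point with real algebraic
coordinates \cite{Boch98}. Fix such a point, scaled so that
$r_j\geq1$. Its coordinates can be approximated in time polynomial
in the number of bits required. Since $B$ is monotone,
Proposition~\ref{p:ell} yields \eqref{e:goal} in polynomial time.
The number of components being fixed, this proves \ref{p:upii}.

Now let $S$ be a component in \ref{p:upiii} which is not monotone.
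Take a symmetrizer satisfying \eqref{e:adv}, with $S_-\subset K$ if
the type is II. Evaluating \eqref{e:sym} at rational points shows
that $s_i/s_j$ is rational along arcs. We may thus assume that
every $s_j$ is an integer, and we set $r_j=|s_j|$. The players in
$S_-$ are unlinked. Hence $X=X_+\times X_-$, where $b\in X_-$
collects their variables and $a\in X_+$ collects all the other
unfrozen variables.

By \eqref{e:sym}, there is a function $\Phi$ on $W$ such that
$\nabla_{\!j}\Phi=s_jQ_j$ for $j\in S$. Since
$\Phi-s_j\widehat F_j$ does not depend on $w_j$, we can evaluate
$\Phi$ exactly by changing one block at a time from a rational base
point. Set
\begin{equation}
\Psi(a,b)=\sum_{t=1}^d\Phi\big(z(t)\big)+\sum_{j\in S}s_jq_j(z_j)
\quad\text{and}\quad P(a)=\max_{b\in X_-}\Psi(a,b),
\end{equation}
where $z$ consists of $a$, $b$, and the frozen variables. Then
$B=(\nabla_{\!a}\Psi,-\nabla_{\!b}\Psi)$, and $\Psi$ is concave in
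$b$ by \eqref{e:adv}. There is also an integer $\beta\geq1$,
independent of the instance, such that $\Psi(a,b)+\beta\|a\|^2$ is
convex in $a$.

Set $\eta=\eps_0/(4\beta D)$ and $\delta=\beta\eta^2/8$. Let
$\kappa\geq1$ be a Lipschitz constant of $P$ with polynomially many
bits. Let $\Gamma$ be a grid in a box containing $X_+$, with points
of polynomial size, such that rounding to $\Gamma$ moves a point by
at most $\delta/\kappa$. For $\xi\in\Gamma$, set
$a_\xi=\proj_{X_+}\xi$. Proposition~\ref{p:ell}, applied to
$-\nabla_{\!b}\Psi(a_\xi,\cdot)$, lets us compute an integer
$c(\xi)$ such that $|\delta c(\xi)-P(a_\xi)|\leq\delta$. Applied to
the monotone operator
$(a,b)\mapsto B(a,b)+(2\beta(a-a_\xi),0)$, it gives a point $(a,b)$
at which the gap of that operator is at most $\delta$. By convexity
and concavity,
\begin{equation}
\label{e:desc}
(\forall a'\in X_+)\quad
P(a)+\beta\|a-a_\xi\|^2\leq P(a')+\beta\|a'-a_\xi\|^2+\delta.
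\end{equation}
If $\|a-a_\xi\|\leq\eta$, then
$\gap(B,X;(a,b))\leq\delta+2\beta D\eta\leq\eps_0$ and we stop.
Otherwise, round $a$ to $\xi'\in\Gamma$. Then
$P(a_{\xi'})\leq P(a)+\delta$, and \eqref{e:desc} with $a'=a_\xi$
gives
\begin{equation}
\label{e:drop}
P(a_{\xi'})\leq P(a_\xi)-6\delta
\quad\text{and hence}\quad c(\xi')<c(\xi).
\end{equation}
Thus \eqref{e:goal} reduces to a problem in PLS. Since PLS is
closed under polynomial-time Turing reductions \cite{Buss12}, the
whole problem is in PLS and, by \ref{p:upi}, in CLS. Finally,
\eqref{e:desc} also gives
$P(a_{\xi'})\leq\min P(X_+)+\beta D^2+2\delta$. By \eqref{e:drop},
the search therefore stops after $O(D^2/\delta)=O(d^2/\eps^2)$
steps.
\end{proof}

\section{Classification}
\label{sec:5}

The following theorem shows that the bounds of
Proposition~\ref{p:up} are tight for every architecture.

\begin{theorem}
\label{t:1}
Let $\Ar$ be an architecture as in Problem~\ref{prob:1}. Its type,
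in the sense of Definition~\ref{d:1}, determines the complexity of
$\NE$ and $\GNE$ as follows:
\begin{center}
\upshape
\begin{tabular}{c|c|c}
type & $\NE$ & $\GNE$\\
\hline
I & in FP & in FP\\
II & CLS-complete & CLS-complete\\
III & CLS-complete & PPAD-complete\\
IV & PPAD-complete & PPAD-complete
\end{tabular}
\end{center}
In addition:
\begin{enumerate}
\item
The problems marked CLS-complete are solvable in time polynomial in
the size of the instance and $1/\eps$.
\item
The problems marked PPAD-complete remain so when $1/\eps$ is
bounded by a suitable polynomial in $d$.
\item
All the hardness assertions hold for instances in which $q_i=0$ for
every $i\in I$ and $g_k$ is differentiable for every $k\in K$.
\end{enumerate}
\end{theorem}

Within the setting of Problem~\ref{prob:1}, this has three notable
consequences.
\begin{itemize}
\item
{\bfseries High accuracy:}
Unless $\mathrm{CLS}=\mathrm{FP}$, a running time polynomial in the
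size of the data and $\log(1/\eps)$ is possible exactly when every
component is monotone.
\item
{\bfseries Moderate accuracy:}
Unless $\mathrm{PPAD}=\mathrm{FP}$, a running time polynomial in
the size of the data and $1/\eps$ is possible for $\GNE$ exactly
when every component is monotone or potential. For $\NE$, it is
possible exactly when every component is monotone or adversarial.
\item
{\bfseries Shared constraints:}
They affect the classification only in type III.
\end{itemize}

The proof requires three preliminary results. Until the end of the
proof of Proposition~\ref{p:sim}, $S$ is a fixed component which is
not monotone.

A \emph{network} is a real square matrix $M$ indexed by a finite
set $\Lambda$ of \emph{nodes}, each node $\lambda$ having an
\emph{owner} $o(\lambda)\in S$. It is \emph{elementary} if
\begin{equation}
\label{e:elem}
M_{\lambda,\nu}=R_{\lambda,\nu}+\sum_{m}
\scal{h_{m,\lambda}}{A_{o(\lambda),o(\nu)}(w_m)h_{m,\nu}},
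\end{equation}
where the sum is finite, $w_m\in W$,
$h_{m,\lambda}\in\RR^{n_{o(\lambda)}}$, and $R$ is a symmetric
positive semidefinite matrix with $R_{\lambda,\nu}=0$ whenever
$o(\lambda)\neq o(\nu)$. Informally, a node is a decision which its
owner applies in several markets at once, and $R$ is a private
convex cost. A node $\pi$ with $M_{\pi,\pi}>0$ can be
\emph{eliminated}, which leaves the network
\begin{equation}
\big(M_{\lambda,\nu}-M_{\lambda,\pi}M_{\pi,\nu}/M_{\pi,\pi}
\big)_{\lambda,\nu\in\Lambda\sm\{\pi\}}.
\end{equation}
A network is \emph{realizable} if it results from an elementary
one, its \emph{ancestor}, by finitely many eliminations. The
following operations preserve realizability:
\begin{enumerate}[label={\rm(R\arabic*)}]
\item
\label{R1}
Multiplying a row and the corresponding column by a real number.
\item
\label{R2}
Increasing a diagonal entry.
\item
\label{R3}
Adding two realizable networks whose common nodes have the same
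owners, after extending both by zeros.
\end{enumerate}
Indeed, each operation can be performed on the ancestors, where it
gives an elementary network, and it commutes with the eliminations.
In \ref{R3}, we first rename the eliminated nodes of each ancestor
so that they do not occur in the other.

\begin{proposition}
\label{p:alg}
Consider networks of the form
\begin{equation}
\label{e:two}
M=\begin{pmatrix}-a&-b\\c&e\end{pmatrix},
\quad\text{where}\;\;a>0,\;b>0,\;c>0.
\end{equation}
\begin{enumerate}
\item
\label{p:algi}
Some one-node network $(-a)$ with $a>0$ is realizable.
\item
\label{p:algii}
If $S$ is not adversarial, then some network \eqref{e:two} with
$e<0$ is realizable. Its two nodes may have the same owner.
\item
\label{p:algiii}
If $S$ is adversarial but not potential, then some network
\eqref{e:two} with two distinct owners in $I$ is realizable.
\end{enumerate}
\end{proposition}
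\begin{proof}
Call the owner of a realizable network $(-a)$, $a>0$,
\emph{critical}. By \ref{R1} and \ref{R3}, the diagonal entry of a
node with a critical owner can be made negative without changing
the other entries. We first show that
\begin{equation}
\label{e:minor}
\text{an elementary network with a negative principal minor has a
critical owner.}
\end{equation}
Pass to a minimal principal submatrix with negative determinant,
which is again elementary, and add $\delta\,\Id$ with $\delta>0$
small. The determinant stays negative and all the proper principal
minors become strictly positive. Pivots are ratios of consecutive
leading principal minors. Hence all nodes but one can be
eliminated, and the remaining entry is negative.

\ref{p:algi}: We combine the separation argument for diagonal
stability \cite{Bark78} with the sign-reversal property of
principal minors \cite{Fied66}. Consider the elementary networks
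with $\Lambda=S$ and $o(i)=i$. Their vectors of row sums form a
convex cone in $\RR^S$. Suppose that this cone misses the open
negative orthant. Separation then gives a nonzero vector $r\geq0$
which satisfies \eqref{e:mon}. As $S$ is not monotone, some entry
of $r$ vanishes. By strong connectivity, there is an arc $j\to i$
in $S$ with $r_j=0<r_i$. For $h$ supported on $\{i,j\}$,
\eqref{e:mon} reads
\begin{equation}
\scal{h_i}{A_{i,i}(w)h_i}+\scal{h_i}{A_{i,j}(w)h_j}\geq0.
\end{equation}
Since $h_j$ is arbitrary, this contradicts $A_{i,j}\not\equiv0$.
Hence one of these networks, say $M$, has row sums $-c_i<0$. The
matrix $M+\operatorname{diag}(c_i)$ is singular, so that
\begin{equation}
0=\prod_{i\in S}c_i+\sum_{\varnothing\neq T\subset S}
\det(M_{i,j})_{i,j\in T}\prod_{i\in S\sm T}c_i.
\end{equation}
Some principal minor is negative, and \eqref{e:minor} applies.

To prove the other two assertions, for $i$ and $j$ in $S$, let
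$E_{i,j}\subset\RR^2$ be the set of pairs $(M_{1,2},M_{2,1})$,
where $M$ runs over the realizable networks with two nodes owned by
$i$ and $j$, in this order. By \ref{R1} and \ref{R3}, $E_{i,j}$ is
a vector subspace. By \eqref{e:elem}, for all $w$, $h$, and $h'$,
\begin{equation}
\label{e:pairs}
(1,1)\in E_{i,i}\quad\text{and}\quad
\big(\scal{h}{A_{i,j}(w)h'},\scal{h'}{A_{j,i}(w)h}\big)\in E_{i,j}.
\end{equation}
Moreover,
\begin{equation}
\label{e:prod}
(\alpha,\beta)\in E_{i,j}\;\text{ and }\;
(\alpha',\beta')\in E_{j,l}\quad\Rightarrow\quad
(\alpha\alpha',\beta\beta')\in E_{i,l}.
\end{equation}
To see this, add the two networks so that they share only the
middle node, make its diagonal entry positive by \ref{R2}, and
eliminate it. The resulting pair is
$(\alpha\alpha',\beta\beta')$ times a nonzero number. Applying
\eqref{e:pairs} and \eqref{e:prod} along directed paths in both
directions, we find in $E_{i,j}$ a pair with nonzero first entry
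and a pair with nonzero second entry. Thus $E_{i,j}$ contains a
pair $(1,\theta_{i,j})$ with $\theta_{i,j}\neq0$.

\ref{p:algii}: It suffices to find critical players $l$ and $l'$
such that $E_{l,l'}$ contains a pair with entries of strictly
opposite signs. Let $l$ be critical, as provided by \ref{p:algi}.
If some $E_{i,j}$ equals $\RR^2$, then multiplying by
$(1,\theta_{l,i})$ and $(1,\theta_{j,l})$ in \eqref{e:prod} shows
that $E_{l,l}=\RR^2$, and we take $l'=l$.

Otherwise, $E_{i,j}=\RR(1,\theta_{i,j})$ for all $i$ and $j$. Set
$s_i=\theta_{i,l}$. Then \eqref{e:prod} gives
$\theta_{i,j}=s_i/s_j$, and \eqref{e:pairs} shows that $s$ is a
symmetrizer with $s_l=1$. Since $S$ is not adversarial,
\eqref{e:adv} fails at some $w$ and $h$. The symmetric matrix
$(|s_i|\scal{h_i}{A_{i,j}(w)h_j})_{i,j\in S_-}$ then has a negative
principal minor, and this remains true when the factors $|s_i|$ are
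removed. By \eqref{e:minor}, some $l'\in S_-$ is critical, and
$\theta_{l,l'}=1/s_{l'}<0$.

\ref{p:algiii}: Let $s$ be a symmetrizer satisfying \eqref{e:adv}.
With $r_i=|s_i|$, the terms of \eqref{e:mon} which join $S_+$ to
$S_-$ cancel. Since $S$ is not monotone, the sum over
$S_+\times S_+$ is negative for some $w$ and $h$. If
$i\in S_+\cap I$ and $k\in S_+\cap K$, then \eqref{e:dual} and
\eqref{e:sym} give $(s_i\omega_{i,k}+s_k)L_{k,i}=0$, so that
$L_{k,i}=0$. Hence only the players in $S_+\cap I$ contribute to
this sum. As above, \eqref{e:minor} shows that one of them, say
$l$, is critical. Since $S$ is not potential, there exists
$j\in S_-\cap I$. Applying \eqref{e:sym}, \eqref{e:pairs}, and
\eqref{e:prod} along a directed path from $j$ to $l$, we obtain
$(1,s_l/s_j)\in E_{l,j}$. As $s_l/s_j<0$ and $l$ is critical, the
assertion follows.
\end{proof}

With a fixed rational network $M$ we associate a search problem
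$\VI(M)$. Its variable is
$z=(z_\lambda)_{\lambda\in\Lambda}\in(\RR^d)^\Lambda$, and owner
$j$ controls $z_{[j]}=(z_\lambda)_{o(\lambda)=j}$. An instance
consists of $d$, a nonempty polytope $Z\subset(\RR^d)^\Lambda$ in
which every owner from $K$ is unlinked, a convex polynomial
$q_j(z_{[j]})$ of degree at most two for each owner $j$, and an
accuracy $\gamma\in\left]0,1\right]$, all rational. Set
\begin{equation}
\label{e:vi}
Bz=\Big(\sum_{\nu\in\Lambda}M_{\lambda,\nu}z_\nu
\Big)_{\lambda\in\Lambda}+\nabla\Big(\sum_jq_j\Big)(z).
\end{equation}
The task is to find $z\in Z$ such that $\gap_j(B,Z;z)\leq\gamma$
for every owner $j$. The instance is \emph{private} if all owners
are unlinked. Its \emph{magnitude} is the least integer $\mu\geq2$
which bounds $d$, $1/\gamma$, and the absolute values of the
coefficients of the $q_j$ and of the coordinates of the points of
$Z$. It is computable by linear programming, and $\log\mu$ is
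polynomial in the size of the instance.

\begin{proposition}
\label{p:hard}
Let $M$ be a rational network.
\begin{enumerate}
\item
\label{p:hardi}
If $M=(-a)$ with $a>0$, then $\VI(M)$ is CLS-hard on private
instances.
\item
\label{p:hardii}
If $M$ has the form \eqref{e:two} with $e<0$, then $\VI(M)$ is
PPAD-hard on private instances of magnitude polynomial in $d$.
\item
\label{p:hardiii}
If $M$ has the form \eqref{e:two} with two distinct owners in $I$,
then $\VI(M)$ is PPAD-hard on instances of magnitude polynomial
in $d$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:hardi}: Let $f$ be as in
Theorem~\ref{t:known}\ref{t:knowni} and let $\kappa\geq1$ be an
integer bounding $\|\nabla^2f\|$. Take $Z=[0,1]^N$ and the convex
cost $(a/\kappa)f+a\|\cdot\|^2/2$. Then $B=(a/\kappa)\nabla f$.

In the other two cases, we write the variable of each node as an
injective linear function of some parameters. If $z=\Pi\zeta$ is
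this parametrization, the gaps of $B$ are those of $\Pi^\top B\Pi$
in the parameters.

\ref{p:hardii}: Let $f$ and $\eps$ be as in
Theorem~\ref{t:known}\ref{t:knownii}. Let $\kappa=\poly(N)$, with
$\kappa\geq1$, bound $\|\nabla f\|$ and $\|\nabla^2f\|$ on
$[-1,2]^{2N}$. Fix an integer $\xi$ with $c+e(1+\xi^2)\leq0$, and
let $0<\sigma\leq\min\{1,a,b\}/\kappa$. Take $d=3N$ and
\begin{equation}
z_1=(x,y',0),\quad z_2=(0,y,\xi y),\quad\text{where}\;\;
x,y\in[0,1]^N\;\text{and}\;\:y'\in[-1,2]^N.
\end{equation}
Give the two nodes the convex costs
\begin{equation}
\sigma f(x,y')+\frac a2\|x\|^2+\frac{a+b}2\|y'\|^2
\quad\text{and}\quad-\frac{c+e(1+\xi^2)}2\|y\|^2,
\end{equation}
which are added if the owners coincide. In the parameters
$(x,y',y)$, the operator is
\begin{equation}
\label{e:three}
\big(\sigma\nabla_{\!x}f(x,y'),\;\;
\sigma\nabla_{\!y}f(x,y')+b(y'-y),\;\;c(y'-y)\big).
\end{equation}
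Consider a solution with $\gamma=\sigma^4$, and let $\chi$ be the
second entry of \eqref{e:three}. The point
$y'-\chi/b=y-(\sigma/b)\nabla_{\!y}f(x,y')$ lies in $[-1,2]^N$.
Using it as a deviation gives $\|\chi\|^2\leq b\sigma^4$ and, in
turn, $\|y'-y\|=O(\sigma\kappa)$. The first and third entries of
\eqref{e:three} are therefore
\begin{equation}
\sigma\big(\nabla_{\!x}f(x,y)+O(\sigma\kappa^2)\big)
\quad\text{and}\quad
\frac{c\sigma}b\big({-}\nabla_{\!y}f(x,y)+O(\sigma\kappa^2)\big).
\end{equation}
Thus the gap of $(\nabla_{\!x}f,-\nabla_{\!y}f)$ at $(x,y)$ is
$O(\sigma^3+\sigma\kappa^2\sqrt N)$. This is at most $\eps$ for a
suitable $\sigma=1/\poly(N)$.

\ref{p:hardiii}: We keep two strategies close to each other by a
shared constraint, an idea from \cite{Bern24,Dask21}. By
Theorem~\ref{t:known}\ref{t:knownii}, it is PPAD-hard to find a
point of $[0,1]^N$ at which an affine operator
$T\colon x\mapsto T_0x+t_0$ has gap at most $\eps=1/\poly(N)$, even
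when $1+\|T_0\|+\|t_0\|\leq\kappa=\poly(N)$. Set
$P=(T_0-e\,\Id)/c$, and choose an integer $1\leq\xi\leq\poly(N)$
such that the symmetric matrix
\begin{equation}
H=a\xi^2\Id+aP^\top P+\frac bc\big(T_0+T_0^\top-e\,\Id\big)
\end{equation}
is positive semidefinite. Let $\sigma\in\left]0,1\right]$. Take
$d=2N$ and
\begin{equation}
z_1=(\xi x,Px),\quad z_2=(0,y),\quad\text{where}\;\;
x,y\in[0,1]^N\;\text{and}\;\:\|x-y\|_\infty\leq\sigma,
\end{equation}
with the costs $\scal{x}{Hx}/2+(b/c)\scal{x}{t_0}$ and
$\scal{y}{t_0}$. In the parameters $(x,y)$, the operator is
\begin{equation}
\label{e:copy}
\Big(\frac bc\,Tx+bP^\top(x-y),\;\;Tx+e(y-x)\Big).
\end{equation}
Consider a solution with $\gamma=\sigma^2$, and let
$x^*\in\{0,1\}^N$ minimize $\scal{\cdot}{Tx}$ on the cube. In each
coordinate $t$, add $\sigma(x_t^*-x_t)$ to whichever of $x_t$ and
$y_t$ is farther from $x_t^*$, choosing $x_t$ in case of a tie.
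This produces $x'$ and $y'$ such that $(x',y)$ and $(x,y')$ are
feasible and $(x-x')+(y-y')=\sigma(x-x^*)$. It follows from
\eqref{e:copy} that
\begin{equation}
\sigma\gap\big(T,[0,1]^N;x\big)
=\scal{x-x'}{Tx}+\scal{y-y'}{Tx}=O(\kappa N\sigma^2).
\end{equation}
Again, a suitable $\sigma=1/\poly(N)$ makes the gap at most $\eps$.
\end{proof}

It remains to simulate a realizable network by constraints on the
strategies.

\begin{proposition}
\label{p:sim}
Every realizable network is a limit of rational networks $M'$, with
the same nodes and owners, such that $\VI(M')$ reduces to $\GNE$.
An instance with dimension $d$ and magnitude $\mu$ is mapped to an
instance with at least $d$ markets, with $1/\eps\leq\poly(\mu)$,
with $q_i=0$ for every $i\in I$, and with differentiable functions
$g_k$. Private instances are mapped to instances of $\NE$.
\end{proposition}
\begin{proof}
\emph{Step 1: Perturbing the ancestor.}
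Let $M$ be an ancestor, written as in \eqref{e:elem}. Under a small
perturbation of $M$, the pivots stay positive and the result of the
eliminations changes little. We may thus assume that all the data
in \eqref{e:elem} are rational and that every $w_m$ is interior to
$W$.

Since $S$ has at least two elements, each $j\in S$ has an incoming
arc, so that $Q_j\not\equiv0$. Fix a rational interior point $w^j$
of $W$ and a rational vector $e_j\in\RR^{n_j}$ with
$\scal{e_j}{Q_j(w^j)}=1$. Let $\lambda$ be a node with owner $j$,
set $c_\lambda=\sum_m\scal{h_{m,\lambda}}{Q_j(w_m)}$, and let $n$
be a large integer. Append to \eqref{e:elem} $n+1$ terms with
$w_m=w^j$ and with $h_{m,\nu}=0$ for $\nu\neq\lambda$. In the first
of them take $h_{m,\lambda}=e_j/n$, and in the others take
$h_{m,\lambda}=-(c_\lambda+1/n)e_j/n$. Only $M_{\lambda,\lambda}$
changes, and it does so by $O(1/n)$. Once this is done for every
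node,
\begin{equation}
\label{e:bal}
(\forall\lambda\in\Lambda)\quad
\sum_m\scal{h_{m,\lambda}}{Q_{o(\lambda)}(w_m)}=0,
\end{equation}
and each node $\lambda$ has an index $m$ for which $h_{m,\lambda}$
is the only nonzero vector. These data are fixed from now on, and
$M'$ is the result of the eliminations.

\emph{Step 2: Undoing the eliminations.}
Let $M^-$ result from a rational network $M^+$ by eliminating
$\pi$, and take an instance of $\VI(M^-)$ of magnitude $\mu$. Set
\begin{equation}
\zeta(z)=-\sum_{\nu\neq\pi}M^+_{\pi,\nu}z_\nu/M^+_{\pi,\pi}.
\end{equation}
Form an instance of $\VI(M^+)$ with the same costs, in which
$z_\pi$ ranges independently over a cube of side $O(\mu)$
containing $\zeta(Z)$. The $\pi$th entry of its operator is
$M^+_{\pi,\pi}(z_\pi-\zeta(z))$. At a solution with accuracy
$\gamma'$, the deviation from $z_\pi$ to $\zeta(z)$ gives
$M^+_{\pi,\pi}\|z_\pi-\zeta(z)\|^2\leq\gamma'$. For
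$\lambda\neq\pi$, the $\lambda$th entries of the two operators
differ by $M^+_{\lambda,\pi}(z_\pi-\zeta(z))$. Hence the gaps in
the original instance are at most $\gamma'+O(\mu^2\sqrt{\gamma'})$,
and $\gamma'=1/\poly(\mu)$ suffices.

Repeating this a fixed number of times reduces $\VI(M')$ to
$\VI(M)$. The magnitude grows polynomially, unlinked owners stay
unlinked, and new owners are unlinked. We can also absorb the
matrix $R$ of \eqref{e:elem} into the convex costs $q_j$. We are
left with an instance of $\VI(M)$ in which $R=0$, and we again
denote its magnitude by $\mu$.

For each owner $j$, set
\begin{equation}
\psi_j(z)=\frac12\sum_{o(\lambda)=o(\nu)=j}
M_{\lambda,\nu}\scal{z_\lambda}{z_\nu}
+\sum_{o(\lambda)=j\neq o(\nu)}
M_{\lambda,\nu}\scal{z_\lambda}{z_\nu}.
\end{equation}
Since the blocks $A_{j,j}(w_m)$ are symmetric and positive
semidefinite, $\psi_j+q_j$ is convex in $z_{[j]}$, and its gradient
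in $z_{[j]}$ is the corresponding part of \eqref{e:vi}. By
\eqref{e:regret}, it suffices to find a $\rho$-equilibrium of the
game on $Z$ with losses $\psi_j+q_j$, for a suitable
$\rho=1/\poly(\mu)$.

\emph{Step 3: Replacing the costs by polytopes.}
We use a polyhedral approximation of logarithmic size, in the
spirit of \cite{Bent01}, based on the sawtooth expansion of the
square \cite{Yaro17}. Let $a_0\in[0,1]$ and impose
\begin{equation}
\label{e:saw}
0\leq a_l\leq\min\{2a_{l-1},2-2a_{l-1}\}\qquad(1\leq l\leq N).
\end{equation}
Set $\phi(a)=a-a^2$. Then $4\phi(a_{l-1})=a_l+\phi(a_l)$ when $a_l$
is at its upper bound. Since $a\mapsto a+\phi(a)$ increases on
$[0,1]$, we have $4\phi(a_{l-1})\geq a_l+\phi(a_l)$ in general.
Consequently,
\begin{equation}
\label{e:saw2}
a_0-\sum_{l=1}^N4^{-l}a_l\geq a_0^2+4^{-N}\phi(a_N)\geq a_0^2,
\end{equation}
and the left-hand side is at most $a_0^2+4^{-N}$ when every $a_l$
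is at its upper bound.

Gaussian elimination, pivoting on the largest diagonal entry,
writes the Hessian of $q_j$ as a sum of $O(d)$ rational matrices
$c\,bb^\top$ with $0\leq c\leq2\mu$ and $\|b\|_\infty\leq1$. Thus
$q_j$ is an affine function plus a nonnegative combination of
$O(d)$ squares of affine functions which map $Z$ into $[0,1]$, all
coefficients being bounded by $\poly(\mu)$. Replace each square by
the left-hand side of \eqref{e:saw2}, with its own variables
subject to \eqref{e:saw}. Let $y_j$ be the vector of these new
variables, and let $\alpha_j(z_{[j]},y_j)$ be the resulting affine
function. For a suitable $N=O(\log\mu)$, the vector $y_j$ has
$O(d\log\mu)$ entries and, for every $z\in Z$,
\begin{equation}
\label{e:epi}
q_j(z_{[j]})\leq\min_{y_j}\alpha_j(z_{[j]},y_j)
\leq q_j(z_{[j]})+\rho/4.
\end{equation}
Let $\widetilde Z$ be the polytope of all admissible $(z,(y_j)_j)$.
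On this polytope, $|\alpha_j|\leq\poly(\mu)$. The constraints on
$y_j$ involve only the variables of owner $j$.

\emph{Step 4: Building the markets.}
Regard each $\RR^{n_j}$ as a subspace of the space containing $W$,
and let $\tau>0$ be small. To a point of $\widetilde Z$ assign the
profile of the extended game whose markets are in the following
states:
\begin{equation}
\label{e:markets}
\begin{cases}
w_m+\tau\sum_{\lambda\in\Lambda}z_\lambda(t)h_{m,\lambda},
&\text{one market for each $m$ and each $t\in\{1,\ldots,d\}$;}\\
w^j+\tau^2\alpha_j(z_{[j]},y_j)e_j,
&\text{one market for each owner $j$;}\\
w^j+\tau^3y_{j,l}\,e_j,
&\text{one market for each entry $y_{j,l}$ of each $y_j$.}
\end{cases}
\end{equation}
These states lie in $W$ for $\tau\leq1/\poly(\mu)$. The strategy of
an owner $j$ is an affine function of $(z_{[j]},y_j)$ alone, and it
is injective by the last property in Step~1. The strategies of the
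other players are constant. Let $\widehat C$ be the image of
$\widetilde Z$. By injectivity, inequalities describing
$\widehat C$ can be computed in polynomial time. A player who owns
no node, or who is unlinked in $Z$, is unlinked in $\widehat C$.
Hence $\widehat C=C\times\prod_{k\in K}V_k$, and $C$ is a product
over the players if the instance is private.

Consider the extended game on $\widehat C$ with zero quadratic
costs. Expand the loss of an owner $j$ by Taylor's formula. In the
markets of the first kind, the first-order terms involving
$z_{[j]}$ cancel by \eqref{e:bal}, and the second-order terms
involving $z_{[j]}$ add up to $\tau^2\psi_j(z)$. The market of the
second kind attached to $j$ contributes $\tau^2\alpha_j$ to leading
order. The third derivatives of $\widehat F_j$ are bounded on $W$,
and therefore
\begin{equation}
\label{e:taylor}
\big|\widehat\ell_j-\chi_j-\tau^2(\psi_j+\alpha_j)\big|
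\leq\tau^3\poly(\mu)\quad\text{on}\;\;\widetilde Z,
\end{equation}
where $\chi_j$ does not depend on $(z_{[j]},y_j)$. Choose
$\tau=1/\poly(\mu)$ so that the right-hand side is at most
$\tau^2\rho/4$.

Let $(z,(y_j)_j)$ be the preimage of a $(\tau^2\rho/4)$-equilibrium
of the extended game. Let $z'\in Z$ differ from $z$ only in the
variables of $j$, and let $y'_j$ attain the minimum in
\eqref{e:epi} for $z'$. Then \eqref{e:epi} and \eqref{e:taylor}
give
\begin{align}
\psi_j(z)+q_j(z_{[j]})
&\leq\psi_j(z)+\alpha_j(z_{[j]},y_j)\nonumber\\
&\leq\psi_j(z')+\alpha_j(z'_{[j]},y'_j)+3\rho/4\nonumber\\
&\leq\psi_j(z')+q_j(z'_{[j]})+\rho.
\end{align}
Thus $z$ is the $\rho$-equilibrium sought in Step~2. The number of
markets is at least $d$ and is $O(d\log\mu)$, and all the numbers
used have polynomial size. Proposition~\ref{p:emb}\ref{p:embii}
completes the reduction.
\end{proof}

We can now assemble these results.

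\begin{proof}[Proof of Theorem~\ref{t:1}]
Since $\NE$ is a restriction of $\GNE$, all the upper bounds follow
from Proposition~\ref{p:up}. For the lower bounds, observe that the
sign conditions in Proposition~\ref{p:alg} are strict. They are
therefore inherited by the nearby rational networks of
Proposition~\ref{p:sim}, to which Proposition~\ref{p:hard} applies.

If $\Ar$ is not of type I, some component is not monotone.
Propositions~\ref{p:alg}\ref{p:algi}, \ref{p:hard}\ref{p:hardi},
and \ref{p:sim} show that $\NE$, and hence $\GNE$, is CLS-hard.

If $\Ar$ has type IV, some component is neither monotone nor
adversarial. Propositions~\ref{p:alg}\ref{p:algii},
\ref{p:hard}\ref{p:hardii}, and \ref{p:sim} show that $\NE$, and
hence $\GNE$, is PPAD-hard.

If $\Ar$ has type III, some component is adversarial but neither
monotone nor potential. Propositions~\ref{p:alg}\ref{p:algiii},
\ref{p:hard}\ref{p:hardiii}, and \ref{p:sim} show that $\GNE$ is
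PPAD-hard.

In the last two cases the magnitude is polynomial in the dimension,
so that $1/\eps$ is polynomial in the number of markets. The
restrictions on the functions $q_i$ and $g_k$ are part of
Proposition~\ref{p:sim}.
\end{proof}

\begin{remark}
The conditions of Definition~\ref{d:1} are first-order statements
about real numbers with rational parameters. By the
Tarski--Seidenberg theorem \cite{Boch98}, the type of a given
architecture is decidable.
\end{remark}

\begin{remark}
Suppose that $K=\varnothing$ and that each market may use any
coupling from a fixed finite list. Place these couplings side by
side, on separate variables, to form a single architecture. Since
the constraints can freeze the unused variables, the two problems
reduce to each other. Theorem~\ref{t:1} therefore classifies finite
lists of couplings as well.
\end{remark}

\begin{remark}
The lower bounds use general polytopes, and they need not persist
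for special strategy sets such as simplices or flow polytopes. They
also concern accuracies which shrink with the size of the instance.
We make no claim about accuracies proportional to $d$.
\end{remark}

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}

\bibitem{Altm02}
E. Altman, T. Ba\c{s}ar, T. Jim\'enez, and N. Shimkin,
Competitive routing in networks with polynomial costs,
\emph{IEEE Trans. Automat. Control}, vol. 47, pp. 92--96, 2002.

\bibitem{Anag23}
I. Anagnostides, F. Kalogiannis, I. Panageas,
E.-V. Vlatakis-Gkaragkounis, and S. McAleer,
Algorithms and complexity for computing Nash equilibria in
adversarial team games, \emph{Proc. 24th ACM Conf. Econ. Comput.},
2023.

\bibitem{Bark78}
G. P. Barker, A. Berman, and R. J. Plemmons,
Positive diagonal solutions to the Lyapunov equations,
\emph{Linear Multilinear Algebra}, vol. 5, pp. 249--256, 1978.

\bibitem{Bent01}
A. Ben-Tal and A. Nemirovski,
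On polyhedral approximations of the second-order cone,
\emph{Math. Oper. Res.}, vol. 26, pp. 193--205, 2001.

\bibitem{Bern26a}
M. Bernasconi and M. Castiglioni,
The complexity of min-max optimization with product constraints,
arXiv:2602.04665, 2026.

\bibitem{Bern24}
M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina,
On the role of constraints in the complexity of min-max
optimization, preprint, 2024.

\bibitem{Bern26b}
M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender,
The complexity of min-max optimization for quadratic polynomials,
arXiv:2606.17000, 2026.

\bibitem{Boch98}
J. Bochnak, M. Coste, and M.-F. Roy,
\emph{Real Algebraic Geometry}. Springer, Berlin, 1998.

\bibitem{Bui22}
M. N. B\`ui and P. L. Combettes,
Analysis and numerical solution of a modular convex Nash
equilibrium problem, \emph{J. Convex Anal.}, vol. 29, 2022.

\bibitem{Buss12}
S. R. Buss and A. S. Johnson,
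Propositional proofs and reductions between NP search problems,
\emph{Ann. Pure Appl. Logic}, vol. 163, pp. 1163--1182, 2012.

\bibitem{Chen09}
X. Chen, X. Deng, and S.-H. Teng,
Settling the complexity of computing two-player Nash equilibria,
\emph{J. ACM}, vol. 56, 2009.

\bibitem{Dask21}
C. Daskalakis, S. Skoulakis, and M. Zampetakis,
The complexity of constrained min-max optimization,
\emph{Proc. 53rd ACM Symp. Theory Comput.}, 2021.

\bibitem{Etes10}
K. Etessami and M. Yannakakis,
On the complexity of Nash equilibria and other fixed points,
\emph{SIAM J. Comput.}, vol. 39, pp. 2531--2597, 2010.

\bibitem{Fear23}
J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani,
The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS,
\emph{J. ACM}, vol. 70, 2023.

\bibitem{Fear24}
J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani,
The complexity of computing KKT solutions of quadratic programs,
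\emph{Proc. 56th ACM Symp. Theory Comput.}, 2024.

\bibitem{Fied66}
M. Fiedler and V. Pt\'ak,
Some generalizations of positive definiteness and monotonicity,
\emph{Numer. Math.}, vol. 9, pp. 163--172, 1966.

\bibitem{Grot88}
M. Gr\"otschel, L. Lov\'asz, and A. Schrijver,
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, Berlin, 1988.

\bibitem{Holl25}
A. Hollender, G. Maystre, and S. G. Nagarajan,
The complexity of two-team polymatrix games with independent
adversaries, \emph{Proc. Int. Conf. Learn. Represent.}, 2025.

\bibitem{Klim20}
M. Klimm and P. Warode,
Complexity and parametric computation of equilibria in atomic
splittable congestion games via weighted block Laplacians,
\emph{Proc. 31st ACM--SIAM Symp. Discrete Algorithms}, 2020.

\bibitem{Kozl80}
M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan,
The polynomial solvability of convex quadratic programming,
\emph{USSR Comput. Math. Math. Phys.}, vol. 20, pp. 223--228, 1980.

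\bibitem{Mond96}
D. Monderer and L. S. Shapley, Potential games,
\emph{Games Econom. Behav.}, vol. 14, pp. 124--143, 1996.

\bibitem{Nemi10}
A. Nemirovski, S. Onn, and U. G. Rothblum,
Accuracy certificates for computational problems with convex
structure, \emph{Math. Oper. Res.}, vol. 35, pp. 52--78, 2010.

\bibitem{Papa23}
C. H. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, and
M. Zampetakis, The computational complexity of multi-player concave
games and Kakutani fixed points,
\emph{Proc. 24th ACM Conf. Econ. Comput.}, 2023.

\bibitem{Pari19}
F. Parise and A. Ozdaglar,
A variational inequality framework for network games: Existence,
uniqueness, convergence and sensitivity analysis,
\emph{Games Econom. Behav.}, vol. 114, pp. 47--82, 2019.

\bibitem{Rose65}
J. B. Rosen,
Existence and uniqueness of equilibrium points for concave
$N$-person games, \emph{Econometrica}, vol. 33, pp. 520--534, 1965.

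\bibitem{Scha78}
T. J. Schaefer, The complexity of satisfiability problems,
\emph{Proc. 10th ACM Symp. Theory Comput.}, pp. 216--226, 1978.

\bibitem{Thek19}
K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh,
Efficient algorithms for smooth minimax optimization,
\emph{Adv. Neural Inf. Process. Syst.}, vol. 32, 2019.

\bibitem{Yaro17}
D. Yarotsky,
Error bounds for approximations with deep ReLU networks,
\emph{Neural Netw.}, vol. 94, pp. 103--114, 2017.

\end{thebibliography}

\end{document}
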